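# Index criteria on Set-Cover samples: matching bounds on the size of the induced tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Top-down induction grows a decision tree by greedily minimizing an index criterion. Nock and Nielsen ranked the usual criteria on samples derived from Set Cover, which have a single negative example. They observed that Matsushita error, the entropy and Gini index nevertheless induce the same tree on those samples.

We allow any number of negative examples, so that the sample is an arbitrary one labeled by a disjunction of at most $c$ variables. For each fixed $c\ge2$ and each of the three criteria, we find an exponent $\kappa$ such that the fully grown tree on $m$ examples has worst-case size $m^{\kappa/(1+\kappa)+o(1)}$. When leaves are split in order of gain, the worst-case size at empirical error $\varepsilon$ is $(1/\varepsilon)^{\kappa+o(1)}$. The three exponents are strictly ordered for every $c$. As $c$ grows they are asymptotic to $2c\ln2$, $4c\ln2$ and $8c\ln2$, because the criteria act as Rényi divergences of orders $1/2$, $1$ and $2$. Finally, every other fixed permissible index with a continuous negative second derivative has a larger exponent than Matsushita error, by a constant factor, once $c$ is large.

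*Keywords:* Decision trees; Index criteria; Lower bounds; Rényi divergence

## 1. Introduction

A decision tree is usually induced from the root down. At each step a leaf is replaced by the test that most decreases an *index criterion*, a concave upper bound on the empirical error. CART uses Gini index [2], C4.5 uses the entropy [13], and Kearns and Mansour [11] proposed the square-root criterion also known as Matsushita error. Their boosting analysis ranks Matsushita error first, the entropy second and Gini index last. This is a ranking of upper bounds, and it does not show that one criterion induces larger trees than another.

Nock and Nielsen [12] obtained the same ranking, with matching bounds, for the relative decrease of the index in one step. Their samples encode Set Cover: the elements are the positive examples, the sets are the variables, and there is one negative example. Yet the three criteria induce the same tree on these samples, of size $O(c\log m)$ when there are $m$ examples and a cover of size $c$. They concluded that matching lower bounds may be out of reach unless properties of the sample are taken into account.

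In this paper, we keep the cover and lift the restriction on negative examples. The positive examples are covered by $c$ variables that vanish on all negative examples, and the other variables are arbitrary in number and in value. A consistent tree of size $c$ still exists, and greedy covering still finds one of size $O(c\log m)$ [10]. Top-down induction does much worse. For fixed $c\ge2$, its worst-case size is $m^{\kappa/(1+\kappa)+o(1)}$ when the tree is fully grown. With the leaf order of [11], it is $(1/\varepsilon)^{\kappa+o(1)}$ at empirical error $\varepsilon$. The exponent is given by a variational formula, which yields the following values.

| Criterion | Exponent $\kappa$ |
|---|---|
| Matsushita error | exactly $2\ln2/\ln\frac{c}{c-1}$, which is $\sim 2c\ln 2$ |
| Entropy | $\sim4c\ln2$ as $c\to\infty$ |
| Gini index | $\sim8c\ln2$ as $c\to\infty$ |

The order is strict for every $c\ge2$. For a disjunction of two variables, $\kappa=2$ with Matsushita error and $\kappa>6.2$ with Gini index. We also show that every other smooth permissible index loses a constant factor in the exponent to Matsushita error for all large $c$.

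These samples satisfy the weak hypothesis assumption with advantage $1/(2c)$. The bounds of [11] therefore give sizes $(1/\varepsilon)^{O(c^2)}$, $(1/\varepsilon)^{O(c^2\log(1/\varepsilon))}$ and $(1/\varepsilon)^{O(c^2/\varepsilon^2)}$, respectively. Under uniform or product distributions, top-down induction is known to be optimal on conjunctions [3,8]. Blanc, Lange and Tan [1] prove superpolynomial lower bounds for more complex monotone targets. Those bounds hold for all criteria at once and do not rank them.

Closest to our local analysis is Zimmermann's comparison of the preference that two criteria show for a pure child in a single split [14]. Drummond and Holte [6] studied the insensitivity of the square-root criterion to the class ratio, and Cieslak and Chawla [4] used the Hellinger distance as a criterion. Our counting arguments use the method of types and Chernoff's bound [5].

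Section 2 relates the criteria to Rényi divergences. Section 3 shows how to make top-down induction grow a prescribed tree. Section 4 proves the matching bounds, and Section 5 extends the lower bound to all smooth indexes. Section 6 concludes.

## 2. Index criteria and the cover split

A sample $S$ is a finite multiset of labeled examples over Boolean variables. For an integer $c\ge2$, let $\mathcal S_c$ be the family of samples labeled by a disjunction of at most $c$ variables. Throughout,
$$\delta=\ln\frac{c}{c-1}\in(0,\ln2],\qquad \bar z=1-z .$$
The tests of a decision tree (DT) are single variables, and its leaves predict their majority class. Its *size* is its number of internal nodes.

An index $I$ is *permissible* if it is continuous and concave on $[0,1]$, symmetric around $1/2$, and satisfies $I(0)=0$ and $I(1/2)=1$. We call it *smooth* if, in addition, $I''$ is continuous and negative on $(0,1)$. Matsushita error, the entropy and Gini index are smooth:
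$$I_M(z)=2\sqrt{z\bar z},\qquad I_H(z)=-z\log_2z-\bar z\log_2\bar z,\qquad I_G(z)=4z\bar z .$$

The *masses* $a,b$ of a node are the numbers of positive and negative examples reaching it, divided by $|S|$. The node is *impure* if $ab>0$, and its *ratio* is then $r=a/b$. Put
$$F(a,b)=(a+b)\,I\!\left(\frac a{a+b}\right),\qquad G(r)=F(r,1).$$
The function $F$ is concave, symmetric and homogeneous of degree one, with $2\min(a,b)\le F\le a+b$. The sum of $F$ over the leaves is thus at least twice the empirical error. For smooth $I$ we have $G(0)=0$, $G'>0$ and $G''<0$.

A variable has *split* $(u,v)$ at a node if it equals 1 on a fraction $u$ of the positive examples and a fraction $v$ of the negative examples there. Its *gain* is
$$\Delta(u,v)=F(a,b)-F(au,bv)-F(a\bar u,b\bar v).$$
This is a convex function of $(u,v)$ that vanishes when $u=v$.

Algorithm **TD** starts from a single leaf and repeatedly picks the impure leaf and the variable of largest gain, breaking ties arbitrarily [11]. Suppose that $S\in\mathcal S_c$. At every impure node, some variable of the disjunction has a split $(u,0)$ with $u\ge1/c$. The largest gain $g$ at the node therefore satisfies
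$$g\ \ge\ \Delta(1/c,0)=b\,[G(r)-G(re^{-\delta})]\ \ge\ \frac ac\,G'(r)>0. \tag{1}$$
Hence the run ends with a consistent DT, which we call the *full tree*. We study two worst cases over $\mathcal S_c$ and over all tie-breaking choices:

- $N_I(c,m)$ is the largest size of the full tree when $|S|\le m$;
- $K_I(c,\varepsilon)$ is the supremum of the size at which the empirical error first becomes at most $\varepsilon$.

Implied constants may depend on $I$, $c$ and other fixed parameters, except where we let $c\to\infty$.

We call $(1/c,0)$ the *cover split*, and compare other splits with it through
$$R_r(u,v)=\frac{\Delta(u,v)}{\Delta(1/c,0)} .$$
For $u,v\in(0,1)$, let $Z$ equal $u/v$ with probability $v$ and $\bar u/\bar v$ otherwise. Then $\mathbb EZ=1$ and
$$R_r(u,v)=\frac{G(r)-\mathbb E\,G(rZ)}{G(r)-G(re^{-\delta})}. \tag{2}$$

The Rényi divergence of order $\alpha$ is
$$D_\alpha(v\|u)=\frac{\ln(v^\alpha u^{1-\alpha}+\bar v^\alpha\bar u^{1-\alpha})}{\alpha-1},\qquad D_1(v\|u)=v\ln\frac vu+\bar v\ln\frac{\bar v}{\bar u}.$$
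For distinct $u,v\in(0,1)$, it is strictly increasing in $\alpha$ [7]. We assign to $I_M$, $I_H$ and $I_G$ the *orders* $\alpha=1/2$, $1$ and $2$.

**Lemma 1.** *Consider the index of order $\alpha\in\{1/2,1,2\}$, and let $u,v\in(0,1)$. Put $L(z)=\int_1^z y^{-\alpha}\,dy$.*

(i) *If $D_\alpha(v\|u)<\delta$, then $R_r(u,v)<1$ for all $r>0$.*

(ii) *As $r\to\infty$, $R_r(u,v)$ converges locally uniformly to*
$$R_\infty(u,v)=L(e^{-D_\alpha(v\|u)})/L(e^{-\delta}).$$
*For $I_M$ we have $R_r=R_\infty$ for all $r$.*

**Proof.** The three derivatives $G'(r)$ are $r^{-1/2}$, $\log_2(1+1/r)$ and $4/(1+r)^2$. In each case $r^\alpha G'(r)$ is nondecreasing and has a finite positive limit $\ell$. For $I_M$ it is constant. Write $D=D_\alpha(v\|u)$. The definitions give $\mathbb EL(Z)=L(e^{-D})$, and
$$r^{\alpha-1}[G(rz)-G(r)]=\int_1^z(ry)^\alpha G'(ry)\,y^{-\alpha}\,dy. \tag{3}$$
By (3), $G(rz)$ is an increasing convex function of $L(z)$. Jensen's inequality gives $\mathbb EG(rZ)\ge G(re^{-D})$, and (i) follows from (2). As $r\to\infty$, the right side of (3) converges locally uniformly to $\ell L(z)$. For $I_M$ it equals this limit. This proves (ii). □

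The divergences also account for the coincidence found in [12]. With one negative example we may take $v=0$, and $D_\alpha(0\|u)=-\ln\bar u$ does not depend on $\alpha$.

## 3. Simple samples, large trees

We design the tree first and the sample afterwards. The difficulty is that a variable intended for a deep node must not be selected too early.

A *blueprint* is a finite tree in which every internal node has two children. Each node $\nu$ carries positive masses $a_\nu,b_\nu$. The masses of an internal node are the sums of those of its children, and the two masses of the root add up to 1. An internal node has ratio $r_\nu=a_\nu/b_\nu$, and sends fractions $(u_\nu,v_\nu)$ of its masses to its first child. It also carries a number $z_\nu$. We require, at every internal node $\nu$:

- **(B0)** $z_\nu$ lies between $u_\nu$ and $v_\nu$.
- **(B1)** $R_{r_\nu}(u_\nu,v_\nu)>1$.
- **(B2)** $\max(a_{\nu'}/a_\nu,\ b_{\nu'}/b_\nu)\,R_{r_\nu}(u_{\nu'},v_{\nu'})<1$ for every internal node $\nu'$ strictly below $\nu$.

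These conditions are unaffected by a common scaling of all masses. The blueprint is *$\zeta$-stable* if they remain true, with the same numbers $z_\nu$, when each leaf mass is multiplied by its own factor in $[1,1+\zeta]$. Such a perturbation changes each quotient of two masses by a factor between $(1+\zeta)^{-1}$ and $1+\zeta$.

**Lemma 2.** *Fix a smooth $I$, $c\ge2$, $s\in(0,1)$, $\zeta>0$ and a positive integer $Q$. Suppose that for every small $\eta>0$ there is a $\zeta$-stable blueprint with $\Omega(\eta^{-s})$ leaves, all masses at least $\eta$, and all $Qz_\nu$ integers. Then*
$$N_I(c,m)=\Omega(m^s),\qquad K_I(c,\varepsilon)=\Omega\big(\varepsilon^{-s/(1-s)}\big).$$
*Both bounds hold however ties are broken. On the samples constructed, the second also holds for every pruning of the full tree with error at most $\varepsilon$.*

**Proof.** Multiply each leaf mass by $cQ/(\zeta\eta)$ and round it up to a multiple of $cQ$. Place that many examples of the corresponding class in the leaf. There are $O(1/\eta)$ examples in all. Rounding costs a factor of at most $1+\zeta$, so (B0)–(B2) hold for the rounded masses, which we use from now on.

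In each leaf, divide the positive examples into $c$ equal groups, and regard the negative examples as one further group. The variables are as follows.

- For $1\le i\le c$, $Y_i$ equals 1 exactly on the $i$th positive group of every leaf.
- For each internal node $\nu$, $X_\nu$ equals 1 below the first child of $\nu$ and 0 below the second. In each group not below $\nu$, it equals 1 on exactly a fraction $z_\nu$ of the examples.

The label is $Y_1\vee\dots\vee Y_c$, so the sample is in $\mathcal S_c$.

Consider the examples below an internal node $\nu$. Each $Y_i$ has the cover split, and $X_\nu$ has larger gain by (B1). If $\nu'$ is an ancestor of $\nu$ or is incomparable with it, then $X_{\nu'}$ has gain zero. If $\nu'$ is strictly below $\nu$, write $(u,v,z)=(u_{\nu'},v_{\nu'},z_{\nu'})$. The split of $X_{\nu'}$ at $\nu$ is
$$U=z+\frac{a_{\nu'}}{a_\nu}(u-z),\qquad V=z+\frac{b_{\nu'}}{b_\nu}(v-z).$$
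By (B0), this point is a convex combination of $(u,v)$, $(u,u)$ and $(v,v)$. The weight of $(u,v)$ is $(V-U)/(v-u)\le\max(a_{\nu'}/a_\nu,b_{\nu'}/b_\nu)$. By convexity of the gain, for any smooth index and any $r$,
$$R_r(U,V)\le\max(a_{\nu'}/a_\nu,\ b_{\nu'}/b_\nu)\,R_r(u,v). \tag{4}$$
By (B2), $X_{\nu'}$ loses to the cover split. Thus $X_\nu$ is the unique best variable. By induction from the root, the blueprint is a top part of the full tree. Taking $\eta$ to be a suitable constant times $1/m$ gives the bound on $N_I$.

Let $n$ be the number of blueprint leaves, and consider a pruning of size less than $n/2$. At least $n/2$ blueprint leaves are not internal nodes of this pruning. All examples in such a leaf receive the same prediction, so it contributes at least $\eta/(1+\zeta)$ to the error. The error is therefore $\Omega(\eta^{1-s})$. It exceeds $\varepsilon$ when $\eta$ is a large enough constant times $\varepsilon^{1/(1-s)}$, which gives the second bound. □

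## 4. Main results

We first define the exponents. Let $h(w)=-w\ln w-\bar w\ln\bar w$, and let
$$P_\alpha=\left\{\left(\frac{D_1(w\|u)}{h(w)},\frac{D_1(w\|v)}{h(w)}\right):\ u,v,w\in(0,1),\ D_\alpha(v\|u)\ge\delta\right\}.$$
Informally, $w$ is the frequency with which a path takes the first child. Then $h(w)$ measures the number of such paths, and the two divergences measure how fast they jointly lose positive and negative mass. Define $\kappa_\alpha=\kappa_\alpha(c)$ by
$$\frac1{\kappa_\alpha}=\inf_{p\in\operatorname{conv}P_\alpha}\max(p_1,p_2)=\max_{0\le\theta\le1}\ \inf_{p\in P_\alpha}(\theta p_1+\bar\theta p_2). \tag{5}$$
To see the second equality, call the first infimum $\tau$. Every $\theta$ gives a value at most $\tau$. A line separating $\operatorname{conv}P_\alpha$ from the quadrant $\{p_1<\tau,\ p_2<\tau\}$ has a nonnegative normal, which provides a $\theta$ attaining $\tau$. We put $s_\alpha=\kappa_\alpha/(1+\kappa_\alpha)$.

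We shall use Gibbs' identity: for $A_1,A_2>0$,
$$\ln(A_1+A_2)=\max_{0<w<1}\,[h(w)+w\ln A_1+\bar w\ln A_2]. \tag{6}$$

**Theorem 3.** *For $\alpha\in\{1/2,1,2\}$, the exponents have the following properties.*

(i) *$\kappa_{1/2}=2\ln2/\delta$, and $\theta=1/2$ is optimal in (5) for this order.*

(ii) *$\kappa_\alpha$ is finite, and $\kappa_\alpha=(4\alpha\ln2+o(1))\,c$ as $c\to\infty$.*

(iii) *For $\alpha\in\{1,2\}$, every optimal $\theta$ satisfies $1/\kappa_\alpha\le\theta<1$.*

(iv) *$\kappa_{1/2}<\kappa_1<\kappa_2$ for every $c\ge2$.*

**Proof.** The symmetric choice $u=1/2+\gamma$, $v=1/2-\gamma$, $w=1/2$ gives
$$p_1=p_2=\frac{-\ln(1-4\gamma^2)}{2\ln2},\qquad D_{1/2}(v\|u)=-\ln(1-4\gamma^2). \tag{7}$$
For a general triple, put $T=D_1(w\|u)+D_1(w\|v)$. Complementing $u,v,w$ together changes nothing, so we assume $w\le1/2$.

(i) Identity (6) with $A_1=\sqrt{uv}$ and $A_2=\sqrt{\bar u\bar v}$ gives $T\ge D_{1/2}(v\|u)$. Hence $(p_1+p_2)/2\ge\delta/(2\ln2)$ on $P_{1/2}$. The point (7) with $4\gamma^2=1/c$ has both coordinates equal to this value.

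(ii) By (i), we may assume $\alpha\in\{1,2\}$. The symmetric choice has $D_\alpha(v\|u)=(8\alpha+o(1))\gamma^2$ as $\gamma\to0$. So (7) gives $1/\kappa_\alpha\le(1+o(1))\delta/(4\alpha\ln2)$.

For the converse we need to control small $w$. Put $\Lambda=\ln(e/w)$. We have $h(w)\le w\Lambda$ and $D_1(w\|u)\ge w\ln(w/u)+u-w$. Therefore $D_1(w\|u)\le Ch(w)$ implies
$$\frac uw-1-\ln\frac uw\le C\Lambda,\qquad\text{and so}\qquad e^{-1-C\Lambda}\le\frac uw\le2(1+C\Lambda). \tag{8}$$
The same implication holds for $v$.

We claim that $T/h(w)\ge(1-o(1))\delta/(2\alpha\ln2)$, uniformly over triples with $D_\alpha(v\|u)\ge\delta$. Since $2\alpha\ln2>1$, we may assume $T\le\delta h(w)$. Pinsker's inequality then gives $\bar u\ge1/4$ for $\delta\le1/16$. By (8) with $C=\delta$,
$$\delta\le D_2(v\|u)\le\frac{(v-u)^2}{u\bar u}\le16w(1+\delta\Lambda)^2e^{1+\delta\Lambda}=O(\sqrt w),$$
with an absolute constant. Thus $w=\Omega(\delta^2)$ and $\delta\Lambda\to0$. The first inequality in (8) now shows that $u/w$ and $v/w$ tend to 1. So do $\bar u/\bar w$ and $\bar v/\bar w$, since $w\le1/2$. Second-order expansions give
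$$T=(1+o(1))\frac{(u-w)^2+(v-w)^2}{2w\bar w},\qquad D_\alpha(v\|u)=(\alpha+o(1))\frac{(u-v)^2}{2w\bar w}.$$
Hence $T\ge(1-o(1))\delta/(2\alpha)$, and the claim follows from $h(w)\le\ln2$.

Taking $\theta=1/2$ in (5) and using $\delta\sim1/c$ proves the asymptotic formula. Since $P_\alpha$ grows with $c$, $\kappa_\alpha$ is nondecreasing in $c$. It is therefore finite for every $c$.

(iii) Take $v=w=1/2$ and choose $u$ with $D_1(1/2\|u)=\delta$. This gives $(\delta/\ln2,0)\in P_\alpha$, so $1/\kappa_\alpha\le\theta\delta/\ln2\le\theta$. Next take $u=w=1/4$ and $v$ close to 1, so that $D_\alpha(v\|u)$ is close to $\ln4>\delta$. This gives a point with $p_1=0$, which excludes $\theta=1$.

(iv) Let $(\alpha,\beta)$ be $(1/2,1)$ or $(1,2)$, and let $\theta\in(0,1)$ be optimal for $\beta$. Take a sequence of triples minimizing $\theta p_1+\bar\theta p_2$ over $P_\alpha$. Both coordinates are bounded. If $w\to0$ along a subsequence, then (8) gives $u,v=O(w\Lambda)$ and $|\ln(v/u)|=O(\Lambda)$. It follows that $D_\alpha(v\|u)\le D_1(v\|u)=O(w\Lambda^2)\to0$, a contradiction.

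So $w$ stays away from 0, and consequently $u,v$ stay away from 0 and 1. The infimum is attained, and its value is at most $1/\kappa_\alpha$. At the minimizer, $u\ne v$ and $D_\beta(v\|u)>\delta$. Moving $u$ and $v$ slightly toward $w$ preserves this inequality and strictly lowers $\theta p_1+\bar\theta p_2$. Hence $1/\kappa_\beta<1/\kappa_\alpha$. □

For $c=2$, the symmetric choice with $4\gamma^2=1/5$ has $D_2=\ln2$. Thus $\kappa_2(2)\ge2\ln2/\ln(5/4)>6.2$, whereas $\kappa_{1/2}(2)=2$.

We now construct the hard samples.

**Theorem 4.** *Let $I$ be the index of order $\alpha\in\{1/2,1,2\}$, and fix $c\ge2$. As $m\to\infty$ and $\varepsilon\to0$,*
$$N_I(c,m)\ge m^{s_\alpha-o(1)},\qquad K_I(c,\varepsilon)\ge(1/\varepsilon)^{\kappa_\alpha-o(1)}.$$
*The second bound holds even if the full tree is pruned optimally.*

**Proof.** Fix $0<s<s_\alpha$. We verify the hypothesis of Lemma 2.

*The splits.* By (5), some finite convex combination of points of $P_\alpha$ has both coordinates below $(1-s)/s$. Let $(u_j,v_j,w_j)$ be its triples, and let $n_j$ be the weight of the $j$th point divided by $h(w_j)$. Then
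$$\max\Big(\sum_jn_jD_1(w_j\|u_j),\ \sum_jn_jD_1(w_j\|v_j)\Big)<\frac{1-s}s\sum_jn_jh(w_j). \tag{9}$$
Move $u_j$ and $v_j$ toward $w_j$ until $D_\alpha(v_j\|u_j)=\delta$. This preserves (9) and makes $R_\infty(u_j,v_j)=1$. Then move $v_j$ very slightly away from $u_j$, so that (9) still holds and
$$1<R_\infty(u_j,v_j)<1/\omega\quad\text{for all }j,\qquad\omega=\max_j\max(u_j,\bar u_j,v_j,\bar v_j)<1. \tag{10}$$
Choose a rational $z_j$ strictly between $u_j$ and $v_j$. After a small perturbation of $n_j,w_j$ and a common scaling of the $n_j$, we may assume that all $n_j$ and $n_jw_j$ are integers.

*One block.* A block is a complete binary tree in which $n_j$ levels use $(u_j,v_j,z_j)$, for each $j$. Call a leaf *typical* if, for each $j$, its path takes the first child at exactly $n_jw_j$ of those levels. There are $M=\prod_j\binom{n_j}{n_jw_j}$ typical leaves. Each receives the fractions
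$$A=e^{-\sum_jn_j[h(w_j)+D_1(w_j\|u_j)]},\qquad B=e^{-\sum_jn_j[h(w_j)+D_1(w_j\|v_j)]}$$
of the positive and negative masses of the block. As the common scale of the $n_j$ grows, $\ln M\sim\sum_jn_jh(w_j)$. By (9), we can fix the scale so that
$$M\ge\min(A,B)^{-s}. \tag{11}$$

*The blueprint.* Use $k$ generations of blocks, attaching each generation to the typical leaves of the preceding one. Give the root the ratio $r_0\max(1,(B/A)^k)$, where $r_0\ge1$ is a constant. The root of every block then has ratio at least $r_0$. Every node has ratio at least $r_0$ times a positive constant that depends only on the block.

Every quotient of masses in (B2) is at most $\omega$, and only finitely many splits occur. By (10) and the locally uniform convergence in Lemma 1(ii), we can therefore choose $r_0$ large and $\zeta$ small so that the blueprint is $\zeta$-stable for all $k$.

The root has $a\ge1/2$ and $b\ge\min(1,(A/B)^k)/(2r_0)$. All masses are thus at least $C\min(A,B)^k$ for a constant $C>0$. Given $\eta$, take the largest $k$ for which this is at least $\eta$. By (11), there are at least $M^k=\Omega(\eta^{-s})$ leaves. Lemma 2 applies, and we let $s$ tend to $s_\alpha$. □

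The next theorem shows that no sample in $\mathcal S_c$ has a larger exponent.

**Theorem 5.** *Let $I$ be the index of order $\alpha\in\{1/2,1,2\}$, and fix $c\ge2$. As $m\to\infty$ and $\varepsilon\to0$,*
$$N_I(c,m)\le m^{s_\alpha+o(1)},\qquad K_I(c,\varepsilon)\le(1/\varepsilon)^{\kappa_\alpha+o(1)}.$$

**Proof.** Write $\kappa=\kappa_\alpha$ and $s=s_\alpha$. Take $\theta$ optimal in (5), with $\theta=1/2$ for $I_M$. Put $x=s\theta$, $y=s\bar\theta$ and $\Phi=a^xb^y$. By Theorem 3, $x,y>0$, and $x\ge1-s$ for $I_G$.

*A split does not increase the sum of $\Phi$ over the leaves.* Let $(u,v)$ be a split chosen by **TD**. If $u$ or $v$ belongs to $\{0,1\}$, one child has $\Phi=0$ and the claim is clear. Otherwise, (1) and Lemma 1(i) give $D_\alpha(v\|u)\ge\delta$. By (6) and (5),
$$\ln(u^xv^y+\bar u^x\bar v^y)=\max_w\,[(1-s)h(w)-xD_1(w\|u)-yD_1(w\|v)]\le0,$$
because $s/\kappa=1-s$. The sum of $\Phi$ over the leaves is thus always at most 1.

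*Comparison with the gain.* There is a constant $C$ such that, at every impure node,
$$F\le C\,\Phi\,g^{1-s}. \tag{12}$$
We check this from (1) for each index.

- For $I_M$, we have $F=2\sqrt{ab}$, $\Phi=(ab)^{s/2}$ and $g\ge\sqrt{ab}/c$.
- For $I_H$, put $d=\min(a,b)$ and $\varrho=\max(a,b)/d$. Then $F=O(d(1+\ln\varrho))$, $\Phi\ge d^s\varrho^{\min(x,y)}$ and $g\ge d/c$.
- For $I_G$, we have $F\le4\min(a,b)$ and $g\ge\min(a,b^2/a)/c$. If $a\le b$, then $\Phi a^{1-s}\ge a$. If $a\ge b$, then $\Phi\,(b^2/a)^{1-s}=b\,(a/b)^{x-(1-s)}\ge b$.

*Counting nodes.* Fix $\xi\in(0,1)$, and put $\Psi=\Phi^{1-\xi}F^\xi$ and $s'=s+\xi(1-s)$. By Hölder's inequality, the values of $\Psi$ at the two children of a node add up to at most
$$\Phi^{1-\xi}(F-g)^\xi\le\Psi\,(1-\xi g/F).$$
By (12), the split decreases the sum of $\Psi$ over the leaves by at least
$$\xi\Psi g/F=\xi\,(\Phi g/F)^{1-\xi}g^\xi=\Omega(g^{s'}).$$
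Since $\Psi\le1$ at the root, the sum of $g^{s'}$ over all internal nodes is $O(1)$.

Let $f_\eta$ be the first tree of the run in which every impure leaf has $g<\eta$. Every split made before that time had gain at least $\eta$, so $f_\eta$ has size $O(\eta^{-s'})$. Summing (12) over its impure leaves shows that its error is $O(\eta^{1-s})$. Taking $\eta$ to be a small constant times $\varepsilon^{1/(1-s)}$ gives $K_I(c,\varepsilon)=O(\varepsilon^{-\kappa-\xi})$.

*The full tree.* Let $m=|S|$ and $\eta=1/(cm)$. All three indexes have $G'(1)=1$, so (1) gives $g\ge\eta$ whenever $0<a\le b$. Every impure leaf of $f_\eta$ therefore has a positive majority. The negative examples in these leaves are the errors of $f_\eta$, and there are $O(m\eta^{1-s})=O(m^s)$ of them.

Below a leaf with $k$ negative examples, at most $k-1$ nodes separate negative examples from each other. Any other internal node sends all its negative examples to one child. By (1), it sends at least a fraction $1/c$ of its positive examples to the other child. The path of a negative example contains at most $c\ln m+1$ such nodes. The subtree therefore has size at most $k(c\ln m+2)$.

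The full tree has size $O(m^{s'}+m^s\ln m)$. Letting $\xi\to0$ gives both bounds. □

Theorems 4 and 5 compare worst cases. A polynomial gap also occurs on a single sample, and it may go with the ranking or against it.

**Theorem 6.** *Fix $c\ge2$, $\alpha\in\{1/2,1,2\}$ and $0<s<s_\alpha$. For all large $m$, there is a sample in $\mathcal S_c$ with at most $m$ examples on which the index of order $\alpha$ has a full tree of size $\Omega(m^s)$, and the following holds.*

(i) *If $\alpha\in\{1,2\}$, each of our three indexes of smaller order has a full tree of size $c$.*

(ii) *If $\alpha=1/2$, both $I_H$ and $I_G$ have a full tree of size $c$.*

**Proof.** Consider a sample from Lemma 2, and a node reached by setting some, but not all, of the $Y_i$ to 0. At this node each $X_\nu$ has the same split as at the root, and the ratio is no larger than at the root. Suppose that a competing index has $R_r(u_\nu,v_\nu)<1$ for all $\nu$ and all $r$ up to the ratio of the root. By (4), it then prefers a remaining $Y_i$ to every $X_\nu$, so its full tree has size $c$. It remains to arrange this supposition.

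(i) In the proof of Theorem 4, $D_\alpha(v_j\|u_j)$ may be taken arbitrarily close to $\delta$. We can thus ensure $D_\beta(v_j\|u_j)<\delta$ for the smaller orders $\beta$, and keep this true after rounding by taking $\zeta$ small. Lemma 1(i) applies.

(ii) Use the single symmetric triple (7), with $4\gamma^2$ slightly above $1/c$. Then $A=B$. Since $R_r$ does not depend on $r$ for $I_M$, the construction works with any constant root ratio $r_0>0$. As $r\to0$, the numerator of (2) is $O(r)$ for $I_H$ and $O(r^2)$ for $I_G$, by Taylor's formula and $\mathbb EZ=1$. The denominator is at least $rG'(r)/c$, which has order $r\ln(1/r)$ and $r$, respectively. So $R_r\to0$ locally uniformly for both indexes, and a small $r_0$ suffices. □

## 5. Extension to all smooth indexes

One may hope that some other index improves on Matsushita error. For a smooth $I$, define the continuous positive function
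$$\lambda(t)=-e^t\,G''(e^t)/G'(e^t).$$
For the split $(1/2+\gamma,1/2-\gamma)$, the variance of $Z$ is $(16+o(1))\gamma^2$. Expanding (2) as $\gamma,\delta\to0$ gives, uniformly for $t$ in a compact set,
$$R_{e^t}(\tfrac12+\gamma,\tfrac12-\gamma)=(1+o(1))\,8\gamma^2\lambda(t)/\delta. \tag{13}$$
Thus a weak balanced split beats the cover split more easily where $\lambda$ is large. Matsushita error has $\lambda\equiv1/2$. The next lemma shows that symmetry forces every other smooth index to be worse on some interval of ratios. Its proof uses the Riccati substitution of classical oscillation theory [9].

**Lemma 7.** *Let $I\ne I_M$ be smooth. There are $\mu\in(0,1/2)$, a compact interval $J$ and $\psi\in C^2(\mathbb R)$ such that $\psi$ is positive in the interior of $J$, negative just outside $J$, and*
$$\psi/4-\psi''<\mu\lambda\psi\quad\text{on }J. \tag{14}$$

**Proof.** We first show that some nonzero solution of
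$$\varphi''=(1/4-\lambda/2)\,\varphi \tag{15}$$
has two zeros. Suppose not. The solution that vanishes at $-n$ with positive slope is then positive on $(-n,\infty)$. Normalize $(\varphi(0),\varphi'(0))$ to a unit vector and let $n\to\infty$ along a convergent subsequence. The limit is a nonzero nonnegative solution on $\mathbb R$. Zeros of nonzero solutions are simple, so this solution $\varphi$ is positive.

Put $q=\varphi'/\varphi$ and $k(t)=t/2+\ln G'(e^t)$. Then $k'=1/2-\lambda$, and
$$q'=k'/2-q^2<1/4-q^2.$$
This forces $|q|\le1/2$, since otherwise $q$ would blow up in finite time in one direction. The function $j=k/2-q$ satisfies $j'=q^2$. So $j$ is nondecreasing, and $|k-2j|\le1$.

By symmetry of $I$, the function $E(t)=e^{-t/2}G(e^t)=F(e^{t/2},e^{-t/2})$ is even. From $G(0)=0$ and concavity,
$$E(t)=\int_0^\infty e^{-\sigma/2+k(t-\sigma)}\,d\sigma,\qquad E(t)\ge e^{k(t)}. \tag{16}$$
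On $(-\infty,0]$, $j$ and $k$ are bounded above, so $E$ is bounded there. Being even, $E$ is bounded on $\mathbb R$. By (16), $k$ and $j$ are bounded above on $\mathbb R$.

On $[0,\infty)$, $j$ and $k$ are bounded below. So $E$ is bounded away from zero there, and hence on $\mathbb R$. By (16), this excludes $j(t)\to-\infty$ as $t\to-\infty$.

Thus $j$ has finite limits $j_\pm$ at $\pm\infty$, and $\int q^2=j_+-j_-<\infty$. Since $q'\le1/4$, each point with $|q|\ge\epsilon$ is an endpoint of an interval of length $2\epsilon$ on which $|q|\ge\epsilon/2$. Hence $q\to0$ and $k\to2j_\pm$ at $\pm\infty$. Dominated convergence in (16) gives $E\to2e^{2j_\pm}$. Since $E$ is even, $j_+=j_-$. It follows that $q\equiv0$ and that $k$ is constant. Then $G$ is proportional to $\sqrt r$, so $I=I_M$, a contradiction.

Simple zeros persist under small changes of the equation. For some $\mu_0\in(0,1/2)$, a solution of $\varphi''=(1/4-\mu_0\lambda)\varphi$ is therefore positive between two consecutive zeros. Let $J$ be the closed interval between them, and choose $\mu\in(\mu_0,1/2)$. For $\psi=\varphi+\epsilon\varphi^2$ we have, on $J$,
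$$\psi''-\psi/4+\mu\lambda\psi=(\mu-\mu_0)\lambda\varphi+2\epsilon\varphi'^2+O(\epsilon\varphi^2).$$
For small $\epsilon>0$, the last term is at most half the first in absolute value. Since $\varphi$ and $\varphi'$ have no common zero, the sum is positive. The sign conditions on $\psi$ follow from those on $\varphi$. □

**Theorem 8.** *For every smooth permissible $I\ne I_M$, there are $\beta>2\ln2$ and $c_0$ such that, for each fixed $c\ge c_0$,*
$$K_I(c,\varepsilon)=\Omega(\varepsilon^{-\beta c}),\qquad N_I(c,m)=\Omega\big(m^{\beta c/(1+\beta c)}\big).$$

**Proof.** Take $\mu,J,\psi$ from Lemma 7. Fix $\xi\in(0,0.1]$ with $\mu'=(1+\xi)\mu<1/2$. For large $c$, define $\gamma(t)>0$ and $s\in(0,1)$ by
$$8\gamma(t)^2\lambda(t)=(1+\xi)\delta,\qquad2^{1-s}(1-\mu'\delta)=1.$$
Write $t=\ln(a/b)$ for the log-ratio of a node, and start the blueprint with $t$ at the midpoint of $J$. Split a node whenever $t$ is in the interior of $J$ and $\sqrt{ab}>\eta$, using
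$$u=\tfrac12+\gamma(t),\qquad v=\tfrac12-\gamma(t),\qquad z=\tfrac12 .$$
This gives a finite tree. All its log-ratios are within $O(\sqrt\delta)$ of $J$, and all its masses are $\Omega(\eta)$.

Condition (B0) is clear. By (13), the left side of (B1) is $1+\xi+o(1)$. For large $c$, a child has at most $0.6$ times each mass of its parent. By uniform continuity, $\lambda$ changes by a factor of at most $1.1$ between them. For two nodes $i\ge1$ levels apart, the left side of (B2) is therefore at most
$$(1+o(1))(1+\xi)(0.6\cdot1.1)^i<0.8.$$
Once $c$ is fixed, the triples $(r_\nu,u_{\nu'},v_{\nu'})$ lie in a compact set that does not depend on $\eta$, near which $R$ is continuous and positive. Also, $\gamma$ is bounded away from zero on $J$. So the blueprint is $\zeta$-stable for some $\zeta$ independent of $\eta$.

It remains to count its leaves. The children of a node have log-ratios $t\pm d$, where $d=\ln(u/v)=(4+o(1))\gamma$. In both children, the product $ab$ is multiplied by $uv=1/4-\gamma^2$. Uniformly on $J$, as $c\to\infty$,
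$$\sqrt{uv}\,[\psi(t+d)+\psi(t-d)]=\psi(t)-8\gamma^2\big(\psi(t)/4-\psi''(t)\big)+o(\delta).$$
Inequality (14) is strict on a compact set, so its margin absorbs the $o(\delta)$ term. For large $c$, the right side is at least $(1-\mu'\delta)\psi(t)$. Moreover, $(uv)^{(s-1)/2}\ge2^{1-s}$. By the definition of $s$, a split does not decrease the sum over the leaves of
$$W=(ab)^{s/2}\psi(t).$$

At the root, $W$ is a positive constant. A leaf whose log-ratio is outside the interior of $J$ has $W\le0$. Every other leaf has $W\le\eta^s\max_J\psi$. There are thus $\Omega(\eta^{-s})$ leaves, and Lemma 2 applies after rescaling $\eta$ by a constant. Finally,
$$\frac s{1-s}=(1+o(1))\,\frac{c\ln2}{\mu'},$$
so any $\beta$ with $2\ln2<\beta<(\ln2)/\mu'$ will do. □

Symmetry cannot be dropped from this theorem. Consider the asymmetric criterion $F(a,b)=a^{1-\alpha}b^\alpha$ with $0<\alpha<1/2$, which is still at least $\min(a,b)$. By (1), the values of $F$ at the two children of a node add up to at most $e^{-(1-\alpha)\delta}F$. Choose $s$ with
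$$\frac{s}{1-s}=\frac{\ln2}{(1-\alpha)\delta}<\kappa_{1/2}.$$
By concavity of $z\mapsto z^s$, a split does not increase the sum of $\Phi=F^s$. Inequality (12) holds because $g=\Omega(F)$. The counting argument of Theorem 5 then gives size $(1/\varepsilon)^{s/(1-s)+o(1)}$ at most, which is below the exponent of Matsushita error.

## 6. Discussion and conclusion

The logarithmic size and the agreement between criteria found by Nock and Nielsen both fail when the number of negative examples is unrestricted. Their ranking survives, and becomes a ranking of the worst-case sizes of the induced trees. For large $c$ the exponents in $1/\varepsilon$ are in the ratio $1:2:4$. Theorem 6 shows that this remains a statement about worst cases, since some samples reverse it completely.

A change of smooth permissible index does not repair top-down induction on long disjunctions. Among fixed indexes of this kind, only Matsushita error attains the leading constant $2\ln2$. Even its worst-case tree is polynomially large, on samples for which greedy covering returns a tree of logarithmic size.

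Our bounds concern the empirical error and place no limit on the number of variables. For the entropy and Gini index at a given $c$, we have the formula (5) but no closed form. We also do not know whether Matsushita error is the best permissible index for each individual $c$, since the threshold $c_0$ in Theorem 8 depends on the index.
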